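# Sharp feasibility rates for the extended golden ratio primal-dual algorithm without primal attainment

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what remains of the $\mathcal O(1/N)$ theory of the extended golden ratio primal-dual algorithm (E-GRPDA) of Zhou, Chang and Yang when the problem has no solution, a case that their relative interior condition does not exclude. Under that condition and their step size rule, we prove that the multipliers stay bounded whenever the infimum is finite. The averaged iterates then have feasibility violation $\mathcal O(1/N)$, with a constant that involves neither the dimension nor the distance to a solution. Examples in the plane show that this constant has the right order, that the multipliers need not converge, and that the function value residual can decay arbitrarily slowly along a subsequence. For problems unbounded below we prove a bound whose order is attained for every power law. If the relative interior condition is replaced by the existence of a Lagrange multiplier, the feasibility rate drops to $o(1/\sqrt N)$. This is sharp for E-GRPDA in the plane and, in $\ell^2$, for every linear-span method with the same objective guarantee.

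**Key words:** *structured convex optimization, primal-dual, golden ratio, feasibility violation, unattained infimum, lower bound*

**Mathematics Subject Classification:** *90C25, 65K10, 90C46*

## 1 Introduction

Let $f:\mathbb R^p\to(-\infty,+\infty]$ and $g:\mathbb R^q\to(-\infty,+\infty]$ be closed proper convex functions, let $h:\mathbb R^q\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $K:\mathbb R^q\to\mathbb R^p$ be linear. We consider
$$F^*:=\inf_x\ \{F(x):=h(x)+g(x)+f(Kx)\} \tag{1.1}$$
and its constrained form
$$\inf_{x,w}\ \{\Phi(x,w):=h(x)+g(x)+f(w)\mid Kx-w=0\}. \tag{1.2}$$
Zhou, Chang and Yang [15] study E-GRPDA for these problems under the following qualification.

**Assumption 1.1.** There is $x\in\mathrm{ri}(\mathrm{dom}\,g)$ with $Kx\in\mathrm{ri}(\mathrm{dom}\,f)$.

Their Theorem 3.6 bounds two errors of the averaged iterates $(\tilde x_N,\tilde w_N)$ by $\mathcal O(1/N)$: the function value residual $|\Phi(\tilde x_N,\tilde w_N)-F^*|$ and the feasibility violation $\|K\tilde x_N-\tilde w_N\|$. The proof starts from a saddle point, and both constants contain the distance to a primal solution.

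It is asserted in [15] that Assumption 1.1 provides such a solution. The example $F(x)=e^x$ shows that it does not. Non-attainment also occurs in practice, for instance in logistic regression with separable data. The primal iterates can then escape to infinity, and the usual energy bound allows the multipliers to follow them.

We show that the two halves of the theorem behave very differently in this situation. Let $F_N$ be the Moreau envelope value defined in (2.4), which decreases to $F^*$. Our results on the feasibility violation are as follows.

| Hypotheses | Upper bound | Matching example |
|---|---|---|
| Assumption 1.1, $F^*>-\infty$ | $\mathcal O(1/N)$, Corollary 3.6 | Theorem 4.2 |
| Assumption 1.1, $F_N\asymp-N^{\beta}$, $0<\beta<1$ | $\mathcal O(N^{\beta-1})$, Theorem 3.5 | Theorem 4.4 |
| A Lagrange multiplier exists | $o(N^{-1/2})$, Proposition 2.2 | Theorems 4.3 and 4.5 |

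The examples match the upper bounds along subsequences. The first row improves [15] even when solutions exist, because its constant does not depend on how far away they are. The function value residual, in contrast, admits no rate under the hypotheses of that row (Theorem 4.2).

### 1.1 Related results

E-GRPDA extends the method of Chang and Yang [2]. Later work enlarged the range of parameters and introduced adaptive step sizes [3, 12]. These analyses assume a saddle point, as does the framework of Sabach and Teboulle [11] on which [15] builds.

The exact method of multipliers is the proximal point method on the dual problem. Its multipliers therefore converge whenever a dual solution exists, regardless of primal attainment [9]. Theorems 4.2 and 4.3 show that E-GRPDA loses this property.

Slater's condition was used to bound multipliers by Nedić and Ozdaglar [6], with exact minimization of the Lagrangian and bounded subgradients. Yu, Neely and Wei [13] allow proximal primal steps, but work on a compact set whose diameter enters their bound. Ryu, Liu and Yin [10] study Douglas–Rachford splitting and ADMM when solutions fail to exist. Malitsky [5] treats averaged primal-dual iterates in the opposite situation, where the primal solution set is bounded and multipliers may be absent. We know of no earlier distance-free bound on the multipliers of a full-splitting method on an unbounded domain.

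Three ingredients below have precedents. Comparing an iterate with a weighted average of its predecessors is a device from last-iterate analysis [14]. Comparing two discretizations of a monotone evolution goes back to work such as [4]. The chain in Theorem 4.5 is of the kind used in [7].

### 1.2 Notation and preliminaries

The Lagrangian is $\mathcal L(x,w,y)=\Phi(x,w)+\langle y,Kx-w\rangle$. We call $Kx-w$ the *residual* of $(x,w)$, and we let $\mathcal V$ be the span of the residuals of all points of $\mathrm{dom}\,\Phi$. When $F^*$ is finite, a *Lagrange multiplier* is a vector $\bar y$ with $\mathcal L(\cdot,\cdot,\bar y)\ge F^*$.

A *Slater set of radius* $\delta>0$ is a bounded set $Z\subset\mathrm{dom}\,\Phi$ on which $\Phi$ is bounded above, such that every $r\in\mathcal V$ with $\|r\|\le\delta$ is the residual of a point of $Z$.

**Lemma 1.2.** *Under Assumption 1.1 a Slater set $Z$ exists. If a convex function $\Psi:\mathrm{dom}\,\Phi\to\mathbb R$ is nonnegative at points with zero residual and is at most $M$ on $Z$, then $\Psi(x,w)\ge-(M/\delta)\|Kx-w\|$.*

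*Proof.* By [8, Theorem 6.6 and Corollary 6.6.2], $0\in\mathrm{ri}(K\,\mathrm{dom}\,g-\mathrm{dom}\,f)$. Hence finitely many points of $\mathrm{dom}\,\Phi$ have residuals whose convex hull is a neighborhood of $0$ in $\mathcal V$. Take $Z$ to be the convex hull of these points.

If $(x,w)$ has residual $r\ne0$, choose a point of $Z$ with residual $-\delta r/\|r\|$. The convex combination of the two points with weights proportional to $\delta$ and $\|r\|$ has zero residual. Thus $\delta\Psi(x,w)+\|r\|M\ge0$. □

We also use the operator
$$A(x,y)=\big(\nabla h(x)+\partial g(x)+K^\top y\big)\times\big(\partial f^*(y)-Kx\big).$$
It is the sum of a subdifferential and a skew linear map. It is therefore maximally monotone, and its resolvents are defined everywhere [1].

Let $P=(x,y)$ and $a=(a',a'')\in A(P)$, and put $w=Kx+a''$. Then $y\in\partial f(w)$, so $(x,w)\in\mathrm{dom}\,\Phi$ and $a''\in\mathcal V$. The subgradient inequalities give
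$$\mathcal L(x',w',y)-\mathcal L(x,w,y')\ge\langle a,(x',y')-P\rangle\qquad\text{for all }x',w',y'. \tag{1.3}$$

### 1.3 Organization

Section 2 recalls the algorithm and its energy inequality. Section 3 bounds the multipliers under Assumption 1.1. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 E-GRPDA and its energy inequality

Starting from $z_0=x_0$ and $y_0$, E-GRPDA computes, for $n\ge0$,
$$\begin{cases}
z_{n+1}=\frac{\psi-1}{\psi}x_n+\frac1\psi z_n,\\
x_{n+1}=\mathrm{Prox}_{\tau g}\big(z_{n+1}-\tau K^\top y_n-\tau\nabla h(x_n)\big),\\
w_{n+1}=\mathrm{Prox}_{f/\sigma}(y_n/\sigma+Kx_{n+1}),\\
y_{n+1}=y_n+\sigma(Kx_{n+1}-w_{n+1}).
\end{cases}\tag{2.1}$$
Throughout, $\tau,\sigma>0$ satisfy the condition of [15]:
$$\tau\Big(\frac{\sigma\|K\|^2}{1-\mu}+2L\Big)\le\psi,\qquad 1<\psi\le\frac{1+\sqrt5}2,\qquad 0<\mu<1. \tag{2.2}$$

We take $y_0=0$. The general case follows on replacing $g$ by $g+\langle K^\top y_0,\cdot\rangle$ and $f$ by $f-\langle y_0,\cdot\rangle$. This leaves $F$, $x_n$ and $w_n$ unchanged and turns $y_n$ into $y_n-y_0$.

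Let $\tilde x_N,\tilde w_N,\tilde y_N$ be the arithmetic means of the iterates with indices $1,\dots,N$. Then $y_N\in\mathcal V$ and
$$K\tilde x_N-\tilde w_N=\frac{y_N}{\sigma N}. \tag{2.3}$$
So the feasibility violation is $\mathcal O(1/N)$ exactly when the multipliers are bounded.

Set
$$\alpha=\frac{\psi}{\tau(\psi-1)},\qquad \kappa=\min\{\psi-1,\mu\},\qquad \|(x,y)\|_*^2=\alpha\|x\|^2+\frac1\sigma\|y\|^2.$$
For $n\ge1$ define $\Phi_n=\Phi(x_n,w_n)$ and
$$u_n=(x_n,y_n),\qquad s_n=(z_{n+1},y_{n-1}),\qquad o_n=u_n-s_n,$$
$$e_n=\tfrac L2\|x_n-x_{n-1}\|^2,\qquad \mathcal E_n(x,y)=\tfrac12\|s_n-(x,y)\|_*^2+e_n.$$
Whenever $F$ is proper, let
$$F_N=\min_x\Big\{F(x)+\frac{\alpha}{2N}\|x-z_2\|^2\Big\}. \tag{2.4}$$
This value is finite and decreases to $F^*$ as $N\to\infty$.

The next lemma repeats the calculation of [15, Lemmas 3.3 and 3.4]. We keep the dissipation term and allow comparison points with nonzero residual.

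**Lemma 2.1.** *For $n\ge1$, $(x,w)\in\mathrm{dom}\,\Phi$ and $y\in\mathbb R^p$,*
$$\mathcal L(x_n,w_n,y)-\mathcal L(x,w,y_n)\le\mathcal E_n(x,y)-\mathcal E_{n+1}(x,y)-\frac\kappa2\|o_n\|_*^2. \tag{2.5}$$
*Moreover,*
$$\alpha\|z_{n+2}-z_{n+1}\|^2\le\|o_{n+1}\|_*^2,\qquad \sum_{k=1}^n e_k\le2\sum_{k=1}^n\|o_k\|_*^2. \tag{2.6}$$

*Proof.* Write $d_n=x_n-x_{n-1}$ and $r_n=Kx_n-w_n$. Use the optimality conditions in (2.1), the identity $x_n-z_n=\psi(x_n-z_{n+1})$, and the convexity of $h$. They give
$$\begin{aligned}
g(x_{n+1})-g(x)&\le\big\langle\tfrac1\tau(x_{n+1}-z_{n+1})+K^\top y_n+\nabla h(x_n),\,x-x_{n+1}\big\rangle,\\
g(x_n)-g(x_{n+1})&\le\big\langle\tfrac\psi\tau(x_n-z_{n+1})+K^\top y_{n-1}+\nabla h(x_{n-1}),\,d_{n+1}\big\rangle,\\
f(w_n)-f(w)&\le\langle y_n,w_n-w\rangle,\\
h(x_n)-h(x)&\le\langle\nabla h(x_n),x_n-x\rangle.
\end{aligned}$$
Adding these shows that the left side of (2.5) is at most
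$$\begin{aligned}
&\tfrac1\tau\langle x_{n+1}-z_{n+1},x-x_{n+1}\rangle+\tfrac\psi\tau\langle x_n-z_{n+1},d_{n+1}\rangle\\
&\quad+\langle y-y_n,r_n\rangle-\sigma\langle r_n,Kd_{n+1}\rangle+L\|d_n\|\|d_{n+1}\|.
\end{aligned}$$

The definition of $z_{n+2}$ gives
$$\|x_{n+1}-x\|^2=\tfrac{\psi}{\psi-1}\|z_{n+2}-x\|^2-\tfrac1{\psi-1}\|z_{n+1}-x\|^2+\tfrac1\psi\|x_{n+1}-z_{n+1}\|^2.$$
Expand the first two inner products into squares, and use this identity and $1+1/\psi-\psi\ge0$. Their sum is then at most
$$\tfrac\alpha2\big(\|z_{n+1}-x\|^2-\|z_{n+2}-x\|^2\big)-\tfrac\psi{2\tau}\big(\|x_n-z_{n+1}\|^2+\|d_{n+1}\|^2\big).$$
The remaining three terms satisfy
$$\begin{aligned}
\langle y-y_n,r_n\rangle&=\tfrac1{2\sigma}\big(\|y_{n-1}-y\|^2-\|y_n-y\|^2\big)-\tfrac\sigma2\|r_n\|^2,\\
-\sigma\langle r_n,Kd_{n+1}\rangle&\le\tfrac{(1-\mu)\sigma}2\|r_n\|^2+\tfrac{\sigma\|K\|^2}{2(1-\mu)}\|d_{n+1}\|^2,\\
L\|d_n\|\|d_{n+1}\|&\le e_n+e_{n+1}.
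\end{aligned}$$
Together with (2.2), these estimates yield (2.5).

The first part of (2.6) follows from $z_{n+2}-z_{n+1}=(\psi-1)(x_{n+1}-z_{n+2})$. For the second, note that $d_k=\psi(x_k-z_{k+1})-(x_{k-1}-z_k)$ and $L\le\alpha(\psi-1)/2$. Hence $e_k\le\|o_k\|_*^2+\|o_{k-1}\|_*^2$, where we may set $o_0=0$ because $x_0=z_1$. □

Summing (2.5) with $y=0$ and using convexity, we obtain
$$\begin{aligned}
\Phi(\tilde x_N,\tilde w_N)&+\frac1N\Big(\mathcal E_{N+1}(x,0)+\frac\kappa2\sum_{n=1}^N\|o_n\|_*^2\Big)\\
&\le\Phi(x,w)+\langle\tilde y_N,Kx-w\rangle+\frac{\mathcal E_1(x,0)}N.
\end{aligned} \tag{2.7}$$
In particular, E-GRPDA has the objective guarantee
$$\Phi(\tilde x_N,\tilde w_N)\le F(x)+\frac{\mathcal E_1(x,0)}N\qquad\text{for all }x. \tag{2.8}$$

**Proposition 2.2.** *If a Lagrange multiplier $\bar y$ exists, then*
$$\|y_N-\bar y\|^2\le\|\bar y\|^2+2\sigma e_1+2\sigma N(F_N-F^*).$$
*Consequently $\|K\tilde x_N-\tilde w_N\|=o(N^{-1/2})$.*

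*Proof.* Sum (2.5) at $(x,Kx,\bar y)$, where $x$ is the minimizer in (2.4), and use $\mathcal L(x_n,w_n,\bar y)\ge F^*$. Then apply (2.3). □

Nothing in this section uses finite dimensionality.

## 3 Analysis under the relative interior condition

Fix a Slater set $Z$ of radius $\delta$, and define
$$\rho^2=\sup_{(x,w)\in Z}\alpha\|x-z_2\|^2,\qquad \Delta_N=\sup_Z\Phi-F_N+\rho^2+e_1. \tag{3.1}$$
The sequence $\Delta_N$ is nondecreasing, and it is bounded if $F^*>-\infty$. Since $Z$ contains a point $(x^\circ,Kx^\circ)$, we have $F_N\le\sup_Z\Phi+\rho^2/2$. Hence $\Delta_N\ge\rho^2/2+e_1$.

Our aim is to bound $\|y_N\|$ in terms of $\Delta_N$ and $\delta$. The Slater set controls the multipliers directly only on average. To obtain a bound at time $N$, we find a time at which the iterate is close to a point where $A$ is very small. We run the exact proximal point method from that point and show that E-GRPDA stays close to it until time $N$. The Slater set then controls the multiplier of the proximal point sequence.

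**Normalization.** Fix $N\ge1$ and $\Delta>\Delta_N$, and put $B=\Delta/(\sqrt\sigma\,\delta)+\sqrt\Delta$. Make the replacements
$$x\to\frac{\sqrt\alpha\,(x-z_2)}B,\qquad w\to\frac{\sqrt\sigma\,(w-Kz_2)}B,\qquad y\to\frac y{\sqrt\sigma B},$$
$$K\to\sqrt{\sigma/\alpha}\,K,\qquad \Phi\to\frac{\Phi-F_N}{B^2},\qquad \delta\to\min\Big\{\frac{\sqrt\sigma\,\delta}B,1\Big\}.$$
Transform $z_n$ like $x$, divide $e_n$ by $B^2$, and define $A$ from the new data. Then (2.3)–(2.7) hold with $\alpha=\sigma=1$, and
$$s_1=0,\quad F_N=0,\quad e_1\le\delta\le1,\qquad \Phi\le\delta\ \text{ and }\ \|x\|^2\le2\delta\ \text{ on }Z. \tag{3.2}$$

Lemmas 3.1–3.4 use these variables. In them, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\kappa$. Put
$$R=\sqrt{\delta N},\qquad Y=\max\{1,\|y_1\|,\dots,\|y_N\|\}.$$

**Lemma 3.1.** *There is a vector $\ell$ with $\|\ell\|^2\le12\delta/N$ such that*
$$\Phi(x,w)\ge\langle\ell,x\rangle-6\|Kx-w\|\qquad\text{for all }(x,w). \tag{3.3}$$
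*Furthermore,*
$$\max_{n\le N+1}\|s_n\|^2+\sum_{n=1}^N\|o_n\|^2\lesssim(R+1)^2,\qquad -\sum_{n=1}^N\Phi_n\lesssim(R+1)^2. \tag{3.4}$$

*Proof.* Let $x^\sharp$ be the minimizer in (2.4), and set $\ell=-x^\sharp/N\in\partial F(x^\sharp)$. Since $F_N=0$, we have $F(x)\ge\frac N2\|\ell\|^2+\langle\ell,x\rangle$ for all $x$. At $x=x^\circ$ this gives
$$\tfrac N2\|\ell\|^2\le\delta+\sqrt{2\delta}\,\|\ell\|\le3\delta+\tfrac N4\|\ell\|^2,$$
which is the bound on $\ell$. It follows that $\Phi(x,w)-\langle\ell,x\rangle\le6\delta$ on $Z$, so Lemma 1.2 gives (3.3).

Let $W=\max_{n\le N+1}\|s_n\|$, so that $\|x_k\|\le W+\|o_k\|$ for $k\le N$. By convexity, (3.3) and (2.3), every $n\le N$ satisfies
$$\begin{aligned}
-\sum_{k=1}^n\Phi_k&\le\|\ell\|\sum_{k=1}^n\|x_k\|+6\|y_n\|\\
&\le(\sqrt{12}\,R+6)W+\frac\kappa4\sum_{k=1}^n\|o_k\|^2+\frac{12\delta}\kappa.
\end{aligned} \tag{3.5}$$
Sum (2.5) at $(x^\circ,Kx^\circ,0)$ and insert (3.5). We obtain
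$$\|s_{n+1}\|^2+\sum_{k=1}^n\|o_k\|^2\lesssim R^2+(R+1)W.$$
Taking the maximum over $n$ gives $W\lesssim R+1$. Both claims in (3.4) follow. □

If $R<6/\kappa$, then (3.4) already gives $Y\lesssim1$. In the next three lemmas we assume $R\ge6/\kappa$. We set $T=\lceil R/\delta\rceil$ and $\theta=1/T$. Since $R/\delta\ge\sqrt N\ge R$ and $T\le2R/\delta=2N/R$, we have
$$\theta\le\kappa,\qquad 3T\le N\le T^2,\qquad R\le T\delta\le4\theta N. \tag{3.6}$$

**Lemma 3.2.** $\sum_{n=1}^N\|y_n\|\lesssim N$.

*Proof.* As $y_n\in\mathcal V$, there is $(x_n',w_n')\in Z$ with $\langle y_n,Kx_n'-w_n'\rangle=-\delta\|y_n\|$. Inequality (2.5) at $(x_n',w_n',0)$ gives
$$\delta\|y_n\|\le\delta-\Phi_n+\mathcal E_n(0,0)-\mathcal E_{n+1}(0,0)+\langle z_{n+2}-z_{n+1},x_n'\rangle.$$
By (2.6) and (3.4), $\sum_{n=1}^N\|z_{n+2}-z_{n+1}\|\lesssim\sqrt N R$. Here the last summand is bounded by $\|s_{N+1}\|+\|s_N\|$. Summing over $n$, we get
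$$\delta\sum_{n=1}^N\|y_n\|\lesssim\delta N+R^2+\sqrt{\delta N}\,R\lesssim\delta N.\qquad□$$

**Lemma 3.3.** *There are $m\le N$, a point $P\in\mathbb R^q\times\mathcal V$ and $a\in A(P)$ such that*
$$\mathcal E_m(P)\lesssim Y,\qquad \|a\|\lesssim\sqrt Y/T.$$

*Proof.* *Step 1: the iterates stay near their moving average.* Let $(\hat x_0,\hat w_0,\hat\Phi_0)=(x^\circ,Kx^\circ,F(x^\circ))$ and
$$(\hat x_n,\hat w_n,\hat\Phi_n)=(1-\theta)(\hat x_{n-1},\hat w_{n-1},\hat\Phi_{n-1})+\theta(x_n,w_n,\Phi_n).$$
By convexity, $\Phi(\hat x_n,\hat w_n)\le\hat\Phi_n$.

Let $\hat y_0=0$ and $\hat y_n=(1-\theta)\hat y_{n-1}+\theta y_{n-1}$. Since $Kx_n-w_n=y_n-y_{n-1}$, induction gives $K\hat x_n-\hat w_n=\theta(y_n-\hat y_n)$. Therefore
$$\|K\hat x_n-\hat w_n\|\le2\theta Y\qquad(n\le N). \tag{3.7}$$

Put $\xi_n=z_{n+1}-\hat x_{n-1}$ and $U_n=\mathcal E_n(\hat x_{n-1},0)$. From $z_{n+1}-\hat x_n=(1-\theta)\xi_n+\theta(z_{n+1}-x_n)$ we get
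$$\mathcal E_n(\hat x_n,0)\le U_n-\tfrac\theta2\|\xi_n\|^2+\tfrac\theta2\|o_n\|^2.$$
Apply (2.5) at $(\hat x_n,\hat w_n,0)$. Use $\theta\le\kappa$, (3.7), and the identity $\hat\Phi_n-\Phi_n=(T-1)(\hat\Phi_{n-1}-\hat\Phi_n)$. The result is
$$\tfrac\theta2\|\xi_n\|^2\le U_n-U_{n+1}+(T-1)(\hat\Phi_{n-1}-\hat\Phi_n)+2\theta Y\|y_n\|.$$

We have $U_1\le2\delta$ and $\hat\Phi_0\le\delta$. Also $\|\hat x_N\|\lesssim R$ by (3.4), so (3.3) and (3.7) give $-\hat\Phi_N\lesssim\delta+\theta Y$. Summing over $n$, and using Lemma 3.2 and (3.6),
$$\theta\sum_{n=1}^N\|\xi_n\|^2\lesssim T\delta+Y+\theta NY\lesssim\theta NY.$$

*Step 2: a window with little movement.* Let
$$b_n=\|\xi_n\|^2+\|y_{n-1}\|^2+\|o_n\|^2+e_n.$$
Step 1, Lemma 3.2, (2.6) and (3.4) show that $\sum_{n=1}^Nb_n\lesssim NY$. The set $\{1,\dots,N\}$ contains at least $N/(6T)$ disjoint blocks of $3T$ consecutive integers. One of these blocks, $I$, therefore satisfies $\sum_{n\in I}b_n\lesssim TY$.

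Let $j$ be the first index of $I$, and put $Q=(\hat x_{j-1},0)$. For $n\in I$, the Cauchy–Schwarz inequality gives
$$\|\hat x_{n-1}-\hat x_{j-1}\|\le\theta\sum_{k\in I}\big(\|\xi_k\|+\|o_k\|\big)\lesssim\sqrt Y.$$
Consequently,
$$\sum_{n\in I}\big(\mathcal E_n(Q)+\|u_n-Q\|^2\big)\lesssim TY. \tag{3.8}$$
Choose $m$ in the first third of $I$ and $m'$ in its last third with $\mathcal E_m(Q)\lesssim Y$ and $\mathcal E_{m'}(Q)\lesssim Y$. Then $m'-m\ge T$.

*Step 3: the resolvent of $Q$.* Let $P=(\mathrm{Id}+TA)^{-1}Q$ and $a=(Q-P)/T\in A(P)$, and write $d=\|Q-P\|$. The second component of $a$ lies in $\mathcal V$, and hence so does that of $P$.

Combining (1.3) and (2.5) gives, for every pair $P$, $a\in A(P)$,
$$\langle a,u_n-P\rangle\le\mathcal E_n(P)-\mathcal E_{n+1}(P)-\tfrac\kappa2\|o_n\|^2. \tag{3.9}$$
Sum this over $m\le n<m'$. By (3.8), the left side is at least $d^2-Cd\sqrt Y$. Since
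$$\mathcal E_n(P)=\mathcal E_n(Q)+\langle s_n-Q,Q-P\rangle+d^2/2,$$
the right side is at most $C(Y+d\sqrt Y)$. Hence $d\lesssim\sqrt Y$, and both assertions follow. □

**Lemma 3.4.** $\|y_N\|\lesssim\sqrt Y$.

*Proof.* Take $m,P,a$ from Lemma 3.3, and set $P_m=P$ and $a_m=a$. For $n\ge m$ let
$$P_{n+1}=(\mathrm{Id}+A)^{-1}P_n,\qquad a_{n+1}=P_n-P_{n+1}\in A(P_{n+1}).$$
All the $P_n$ lie in $\mathbb R^q\times\mathcal V$. Monotonicity gives $\langle a_n-a_{n+1},a_{n+1}\rangle\ge0$, so $\|a_{n+1}\|\le\|a\|$.

Insert the identity
$$\mathcal E_n(P_{n+1})=\mathcal E_n(P_n)+\langle a_{n+1},s_n-P_{n+1}\rangle-\tfrac12\|a_{n+1}\|^2$$
into (3.9) for the pair $P_{n+1},a_{n+1}$. We obtain
$$\mathcal E_{n+1}(P_{n+1})\le\mathcal E_n(P_n)-\langle a_{n+1},o_n\rangle-\tfrac\kappa2\|o_n\|^2\le\mathcal E_n(P_n)+\frac{\|a\|^2}{2\kappa}.$$
Because $N\le T^2$, it follows that
$$\mathcal E_{N+1}(P_{N+1})\lesssim Y. \tag{3.10}$$

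Write $P_{N+1}=(x,y)$, and let $w$ be as in (1.3), so that $\|Kx-w\|\le\|a\|$. Choose $(x',w')\in Z$ with $\langle y,Kx'-w'\rangle=-\delta\|y\|$. Then (1.3) with $y'=0$, followed by (3.3), gives
$$\begin{aligned}
\delta\|y\|&\le\delta-\Phi(x,w)+\|a\|\,\|P_{N+1}-(x',0)\|\\
&\le\delta+\|\ell\|\|x\|+6\|a\|+\|a\|\,\|P_{N+1}-(x',0)\|.
\end{aligned}$$
By (3.4) and (3.10), $\|P_{N+1}\|\lesssim R+\sqrt Y\lesssim R$. Since $\|\ell\|R\lesssim\delta$ and $R/T\le\delta$, we conclude that
$$\delta\|y\|\lesssim\delta+R\|a\|\lesssim\delta\sqrt Y.$$
Finally, $\|y_N-y\|\lesssim\sqrt Y$ by (3.10). □

We now return to the original variables.

**Theorem 3.5.** *Suppose that Assumption 1.1 and (2.2) hold, with $y_0=0$. Let $Z$ be any Slater set of radius $\delta$. There is a constant $C$, depending only on $\min\{\psi-1,\mu\}$, such that for all $N\ge1$*
$$\|K\tilde x_N-\tilde w_N\|=\frac{\|y_N\|}{\sigma N}\le\frac{C}{\sigma N}\Big(\frac{\Delta_N}\delta+\sqrt{\sigma\Delta_N}\Big). \tag{3.11}$$
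*No solution is assumed to exist, and $F^*=-\infty$ is allowed.*

*Proof.* Since $\Delta_N$ is nondecreasing, it suffices to bound $\|y_N\|$ at times $N$ with $\|y_N\|=\max_{n\le N}\|y_n\|$. Normalize as above, so that $Y=\max\{1,\|y_N\|\}$.

If $R<6/\kappa$, then $Y\lesssim1$ by Lemma 3.1. Otherwise Lemma 3.4 gives $Y\lesssim\sqrt Y$, and again $Y\lesssim1$. In the original variables this reads $\|y_N\|\le C\sqrt\sigma B$. Let $\Delta\downarrow\Delta_N$. □

**Corollary 3.6.** *If in addition $F^*>-\infty$, then (3.11) holds with $\Delta_N$ replaced by*
$$\Delta_\infty=\sup_Z\Phi-F^*+\rho^2+e_1.$$
*Thus the feasibility violation is $\mathcal O(1/N)$. Moreover,*
$$-\mathcal O(1/N)\le\Phi(\tilde x_N,\tilde w_N)-F^*\le F_N-F^*+e_1/N\longrightarrow0.$$

*Proof.* The first claim follows from $\Delta_N\le\Delta_\infty$. The upper estimate of the residual is (2.8). The lower estimate follows from Lemma 1.2 with $\Psi=\Phi-F^*$. □

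When a solution exists, $F_N-F^*=\mathcal O(1/N)$, and both rates of [15, Theorem 3.6] are recovered.

## 4 Lower bounds

In Theorems 4.2–4.4 we write $x=(\xi,\eta)\in\mathbb R^2$ and take $h=0$ and $Kx=\eta$. The parameters are arbitrary subject to (2.2) with $\|K\|=1$ and $L=0$. Below, $(\varepsilon_n)$ denotes any positive sequence tending to zero.

We first take $f$ to be the indicator of $\{0\}$, start from $x_0=0$, and use
$$g(\xi,\eta)=\max\Big\{0,\ \sup_{k\ge1}\,(a_k-b_k\xi-c_k\eta)\Big\},\qquad a_k=\frac1{k!}. \tag{4.1}$$
Whatever $b_k$ and $c_k$ are, $g$ is closed, convex and nonnegative, and $g(0)=1$. Hence $\|x_1\|^2\le2\tau$. By (2.7) at $(x,w)=(0,0)$, there is a constant $C_0=C_0(\tau,\sigma,\psi,\mu)$, independent of $b_k$ and $c_k$, such that
$$\mathcal E_1(x,0)\le C_0(1+\|x\|^2),\qquad \|x_n\|\le C_0\sqrt n,\qquad |y_n|\le C_0\sqrt n. \tag{4.2}$$

Choose integers $N_1<N_2<\cdots$ recursively, and set
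$$Q_1=0,\qquad Q_{k+1}=kC_0\sqrt{N_k},\qquad b_k=a_k/Q_{k+1}.$$
We require each $N_k$ to be so large that
$$C_0(2+Q_k^2)/N_k\le a_k/k. \tag{4.3}$$
Then $a_j-b_jQ_k\le0$ for $j<k$, so $g(Q_k,0)\le a_k$. On the other hand, $Q_k\to\infty$, so $g(\xi,0)>0$ for every $\xi$.

Thus $F^*=0$, the infimum is not attained, and **the starting multiplier $y_0=0$ is already a Lagrange multiplier**.

**Lemma 4.1.** *For $N=N_k$ and $|\eta|\le1$,*
$$\Big(1-\frac1k\Big)a_k-\frac{c_ky_N}{\sigma N}\le g(\tilde x_N)\le g(Q_k,\eta)+\eta\,\tilde y_N+\frac{a_k}k.$$

*Proof.* For the first inequality, keep only the $k$th affine function in (4.1). Use $b_k\|\tilde x_N\|\le a_k/k$ together with (2.3). The second inequality is (2.7) at $x=(Q_k,\eta)$, $w=0$, combined with (4.2) and (4.3). □

**Theorem 4.2.** *For every $c\ge1$ and every $(\varepsilon_n)$ there is a problem on $\mathbb R^2$ that satisfies Assumption 1.1, has $F^*=0$, has $y_0=0$ as a Lagrange multiplier, and for which:*

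(i) *$\limsup y_n\ge c$ and $\liminf y_n\le-c$;*

(ii) *$\Phi(\tilde x_N,\tilde w_N)-F^*\ge\varepsilon_N$ for infinitely many $N$;*

(iii) *some Slater set of radius $1$ has $\Delta_\infty\le c+C_1$, where $C_1$ depends only on $\tau$ and $\psi$.*

*Proof.* Take $c_k=(-1)^kc$. Choose $N_k$ so that, besides (4.3),
$$\frac{cC_0}{\sigma\sqrt{N_k}}\le\frac{a_k}k,\qquad \varepsilon_{N_k}\le\frac{a_k}2.$$
The function $g$ is finite everywhere, so Assumption 1.1 holds. Lemma 4.1 and (4.2) give $g(\tilde x_{N_k})\ge(1-2/k)a_k$. For $k\ge4$ this proves (ii).

Let $\eta=(-1)^ka_k/(2c)$. At $(Q_k,\eta)$, the affine functions with index $j\le k$ are at most $a_k/2$. Those with $j>k$ are at most $a_k/2+a_k/k$. Lemma 4.1 therefore yields
$$(-1)^k\,\tilde y_{N_k}\ge c\,(1-8/k).$$
Since $\tilde y_N$ is the mean of $y_1,\dots,y_N$, this proves (i).

For (iii), take $Z=\{((0,\eta),0):|\eta|\le1\}$. On $Z$ we have $\Phi\le1+c$, and $\|z_2\|^2\le2\tau$. □

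For these problems, Corollary 3.6 gives $\sup_n|y_n|\le C(c+\mathcal O(\sqrt c))$, while (i) gives $\limsup|y_n|\ge c$. So the factor $1/N$ and the leading term $\Delta_N/\delta$ in (3.11) are both of the right order. That term cannot be replaced by the distance from $y_0$ to the set of multipliers, which is zero here. By (i), boundedness of the multipliers cannot be strengthened to convergence. By (ii), the function value half of [15, Theorem 3.6] fails under Assumption 1.1 and $F^*>-\infty$ alone.

The next theorem shows that Assumption 1.1 cannot be weakened to the existence of a multiplier.

**Theorem 4.3.** *For every $(\varepsilon_n)$ there is a problem on $\mathbb R^2$ with $F^*=0$, having $y_0=0$ as a Lagrange multiplier, such that*
$$\|K\tilde x_n-\tilde w_n\|\ge\varepsilon_n/\sqrt n\qquad\text{for infinitely many }n.$$

*Proof.* Take $c_k=\frac12\sqrt{\sigma a_kN_k}$. Since $\max_{n\le N}\varepsilon_n\sqrt n=o(\sqrt N)$, we can choose $N_k$ so that, besides (4.3), the $c_k$ increase and
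$$c_k\ge k,\qquad c_k\ge2\sigma\max_{n\le N_k}\varepsilon_n\sqrt n.$$
For $\eta=a_k/c_k$, every affine function in (4.1) is nonpositive at $(Q_k,\eta)$. Hence $g(Q_k,\eta)=0$.

Suppose that $|y_n|\le c_k/2$ for all $n\le N_k$. Lemma 4.1 then gives
$$\Big(1-\frac1k-\frac18\Big)a_k\le\Big(\frac12+\frac1k\Big)a_k,$$
which is false for $k\ge6$. For each such $k$ there is therefore $n_k\le N_k$ with
$$|y_{n_k}|>c_k/2\ge\sigma\varepsilon_{n_k}\sqrt{n_k}.$$
As $c_k\to\infty$, we have $n_k\to\infty$. Now apply (2.3). □

In this example $\mathrm{dom}\,g=\{\eta\ge0\}$, and the feasible set is its boundary.

We next show that the dependence of (3.11) on the growth of $\Delta_N$ is also sharp.

**Theorem 4.4.** *Let $0<\beta<1$ and $a=2\beta/(1+\beta)$. Let $g(\xi,\eta)=-\xi^a\eta^{1-a}$ on $\mathbb R^2_+$, with $g=+\infty$ elsewhere, and let $f$ be the indicator of $\{1\}$. Then Assumption 1.1 holds, $\Delta_N\asymp N^\beta$, and*
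$$0<\limsup_{N\to\infty}N^{1-\beta}\|K\tilde x_N-\tilde w_N\|<\infty.$$

*Proof.* The point $(1,1)$ verifies Assumption 1.1. Put $Q=N^{(1+\beta)/2}$, so that $Q^a=Q^2/N=N^\beta$. Minimizing over $\xi$ in (2.4) gives $F_N\asymp-N^\beta$. Theorem 3.5 then gives $y_N=\mathcal O(N^\beta)$, which is the upper bound. By (2.3), the second coordinate of $\tilde x_N$ is bounded.

Let $X=\max_{n\le N}\|x_n\|$. Apply (2.7) at $x=(1,1)$, $w=1$, for each horizon $n\le N$. This gives $X^2=\mathcal O(1+NX^a)$, and so $X=\mathcal O(Q)$. Thus $\Phi(\tilde x_N,\tilde w_N)\ge-C_2N^\beta$ for some constant $C_2$.

Now apply (2.7) at $x=(Q,S)$, $w=1$, with $S>1$. With a constant $C_3$ independent of $S$ and $N$, we obtain
$$(S-1)\,\tilde y_N\ge(S^{1-a}-C_2-C_3)N^\beta-C_3S^2/N.$$
Fix $S$ with $S^{1-a}\ge C_2+C_3+2$. Then $\tilde y_N\ge N^\beta/(S-1)$ for all large $N$, which rules out $y_N=o(N^\beta)$. □

Finally, the rate in Proposition 2.2 is forced by the objective guarantee (2.8), whatever the algorithm.

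A *linear-span method* starts from zero and may form arbitrary linear combinations, with coefficients that may depend on the problem. It may evaluate proximity operators of $f$ and $g$ with any step sizes, and it may multiply by $K$ and $K^\top$. We write $x^N$ for its output after at most $N$ products with $K^\top$. For $h=0$ and $x_0=0$, E-GRPDA with $x^N=\tilde x_N$ is such a method.

**Theorem 4.5.** *For every $(\varepsilon_n)$ there is a problem on $\ell^2$ with the following properties. It has $h=0$, $f$ the indicator of $\{0\}$, $\|K\|\le1$, $F^*=0$, and the Lagrange multiplier $0$. Every linear-span method that satisfies, for some constant $C$,*
$$g(x^N)\le F(x)+\frac{C(1+\|x\|^2)}N\qquad\text{for all }x\text{ and }N, \tag{4.4}$$
*has $\|Kx^N\|\ge\varepsilon_N/\sqrt N$ for infinitely many $N$.*

*Proof.* Let $a_k=1/k!$ and $t_k=\sqrt{a_k/k}$. Choose increasing integers $N_k$ with
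$$1+\sum_{j<k}(N_j+2)t_j^2\le N_kt_k^2,\qquad \varepsilon_{N_k}\le t_k/6.$$
Divide the coordinates of $x$ into blocks $\xi^k\in\mathbb R^{N_k+2}$, and define
$$g(x)=\sum_ka_k\big(1-\xi^k_1/t_k\big)^2,\qquad (Kx)^k_i=\tfrac12(\xi^k_i-\xi^k_{i+1}),\quad1\le i\le N_k+1.$$
Then $g$ is closed, proper, convex and nonnegative, and $\|K\|\le1$.

Let $x$ have all entries of block $j$ equal to $t_j$ for $j\le k$, and all other entries zero. Then
$$Kx=0,\qquad F(x)=\sum_{j>k}a_j\le a_k/k,\qquad 1+\|x\|^2\le4N_kt_k^2.$$
This shows that $F^*=0$, and $0$ is a multiplier because $g\ge0$. By (4.4), $g(x^{N_k})\le(1+4C)a_k/k$. For all large $k$, the first entry in block $k$ of $x^{N_k}$ is therefore at least $t_k/2$.

The proximity operator of $g$ changes only the first entry of each block, and that of $f$ returns zero. A product with $K$ does not increase the largest nonzero index within a block, and a product with $K^\top$ increases it by at most one. Hence the last entry in block $k$ of $x^{N_k}$ is zero. By the Cauchy–Schwarz inequality,
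$$\|Kx^{N_k}\|\ge\frac{t_k}{4\sqrt{N_k+1}}\ge\frac{\varepsilon_{N_k}}{\sqrt{N_k}}.\qquad□$$

## 5 Conclusions

The relative interior condition in [15] does not provide a solution, and without one the function value residual of E-GRPDA has no rate. The condition does preserve the $\mathcal O(1/N)$ feasibility rate whenever the infimum is finite, with a constant determined by a Slater set and the first iterate. If only a multiplier is assumed to exist, the sharp rate is $o(1/\sqrt N)$.

Our results have three limitations. The lower bounds hold along subsequences. Theorems 4.2–4.4 concern E-GRPDA, and we do not claim that $\mathcal O(1/N)$ is optimal among all methods under Assumption 1.1. We have also not optimized the constant in Theorem 3.5, or treated the wider parameter range of [3].
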